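\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\head}[1]{\par\vspace{.2cm}\textbf{#1}\ }

\title{Production with few halts for agents of arbitrary work rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that $n$ agents of differing work rates must make $n$ identical objects by a feasible deadline $T$, and that objects change hands only when the whole process is halted. We define an explicit integer $\rho$, the imbalance of the rates relative to $T$, and show that at least $\rho$ halts are needed. For arbitrary real rates and $0<\delta\leq1$, $O(\rho\log(2/\delta))$ halts suffice to finish by time $(1+\delta)T$. If the differences between the rates and $1/T$ are integers of size at most $D$ in some common unit, then $O(\rho\log(nD))$ halts suffice to finish by $T$ itself. For rational data this gives a polynomial-time $O(\log(nD))$-approximation to the least number of halts, for any number of agent types. In neither bound can the logarithmic factor $\Lambda$ be reduced below the order of $\Lambda/\log(\rho\Lambda)$, and no polynomial-time constant-factor approximation exists unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
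\end{abstract}

\section{Introduction and context of the problem}

In [1] Higgins considered an order for $n$ identical objects, to be made by $n$ agents who work at different rates. Each agent holds one object at a time, and partly made objects may be redistributed by halting the process. The least possible production time is the harmonic mean $H$ of the agents' completion times. It is attained by passing the objects round a circle, which takes $n-1$ halts. The difficulty lies in keeping the number of halts down. For two types of agent, [1] gives a scheme that follows the Euclidean algorithm. For more types it obtains savings when the type sizes have a common factor, or when the agents split into groups with the same harmonic mean, and it closes by asking whether a greedy approach is effective in general.

The model is a case of preemptive scheduling on uniform machines. The classical algorithms of Horvath, Lam and Sethi [2] and Gonzalez and Sahni [3] minimise the production time, the latter with at most $2(n-1)$ preemptions. Here, however, any number of simultaneous handovers count as one halt. In geometric terms, we wish to write a constant vector as a convex combination of few permutations of the vector of rates. With equal coefficients this is the complete mixability problem of Wang and Wang [4], whose matrix version was studied algorithmically by Haus [5]. If the time each object spends with each agent is prescribed, we have instead the problem of a shortest Birkhoff decomposition. That problem is NP-hard [6], and Valls, Iosifidis and Tassiulas [7] approximate the prescribed matrix to within $\delta$ by $O(\log(1/\delta))$ permutations, with an implied constant that grows with $n$. None of these results says how many halts a given list of rates requires.

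We answer that question up to a logarithmic factor. Let $h(T)$ be the least number of halts with which a deadline $T\geq H$ can be met. We compare it with an integer $\rho(T)$ that is read off from the sorted rates. When $T=H$, it is the least $r$ such that, for every $t$, the $t$ largest surpluses over the mean rate are covered by the $rt$ largest deficits, and vice versa. For all real rates and $0<\delta\leq 1$ we prove that
\[
h(T)\geq\rho(T)\qquad\text{and}\qquad h((1+\delta)T)\leq C\rho(T)\log(2/\delta),
\]
where $C$ is an absolute constant. Thus an allowance of one per cent in time brings the number of halts within a constant factor of the lower bound, however many agents there are. Our main theorem requires no allowance. If the differences between the rates and $1/T$ are integers of size at most $D$ in some unit, then
\[
\rho(T)\leq h(T)\leq C\rho(T)\log(nD).
\]
For rational data the schemes are found in polynomial time.

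Section 2 proves the lower bound and shows that the surplus of the fast agents can be shared out so that nobody deals with more than $O(\rho)$ others. Section 3 turns this sharing into a scheme, first approximately and then exactly. Section 4 shows that the logarithms cannot be removed and that constant-factor approximation is hard. It also treats halts that take a positive time, and compares our schemes with those of [1]. We have not tried to optimise constants.

\section{The imbalance of a set of agents}

\subsection{Definitions and the lower bound}

Throughout, $n\geq2$, logarithms are to base $2$, and $C$ and all implied constants are absolute. Agent $a$ makes $s_a\geq0$ objects per hour, not all rates are zero, and $H=n/\sum_a s_a$. Zero rates allow for orders with more objects than working agents.

A \emph{scheme} is a finite sequence of time intervals of positive length, each with a bijection from objects to agents. Its \emph{halting number} is one less than the number of intervals. A scheme \emph{meets the deadline} $T$ if its length is $T$ and every object is offered at least one unit of work. (An agent holding a finished object is idle.) A scheme meeting the deadline $H$ is \emph{optimal}. For $T\geq H$, let $h(T)$ be the least halting number of a scheme meeting $T$.

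Fix $T\geq H$ and put $d_a=s_a-1/T$. Agent $a$ is \emph{fast} if $d_a>0$ and \emph{slow} if $d_a<0$. If an object spends intervals of lengths $x_1,\dots,x_q$ with agents $a_1,\dots,a_q$, its \emph{lead} is $\sum_jx_jd_{a_j}$. A scheme of length $T$ meets the deadline exactly when all leads are non-negative. Since schemes can be rescaled, $h(T)$ is the least halting number of a scheme \emph{of any length} with non-negative leads. The cyclic scheme, in which each object spends unit time with each agent, shows that $h(T)\leq n-1$.

\head{Definition 2.1.1}
Let $\alpha_1\geq\alpha_2\geq\cdots$ be the \emph{surpluses} $d_a$ of the fast agents, and let $\beta_1\geq\beta_2\geq\cdots$ be the \emph{deficits} $-d_a$ of the slow agents. Continue both lists with zeros, and put
\[
A(t)=\alpha_1+\cdots+\alpha_t,\qquad B(t)=\beta_1+\cdots+\beta_t.
\]
The \emph{imbalance} $\rho=\rho(T)$ is the least integer $r\geq0$ such that
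\begin{equation}\label{imb}
B(j)-B(rt)\leq A(t+rj)-A(t)\quad\text{for all integers }t,j\geq0.
\end{equation}

It is enough to test values of $t$ up to the number of fast agents and values of $j$ up to the number of slow agents. Indeed, increasing either variable beyond its range cannot raise the left side or lower the right side. Hence $\rho$ is easy to compute. If $\rho=0$ there are no slow agents, and no halt is needed.

When $T=H$ we have $A(n)=B(n)$, and (\ref{imb}) is equivalent to
\begin{equation}\label{imbH}
B(t)\leq A(rt)\quad\text{and}\quad A(t)\leq B(rt)\quad\text{for all integers }t\geq0.
\end{equation}
These conditions follow from the cases $t=0$ and $j=n$ of (\ref{imb}), and adding them recovers (\ref{imb}).

\head{Example 2.1.2}
Take three agents of rate $1$, four of rate $\frac12$ and one of rate $\frac14$, as in [1, Example 2.2.4], and let $T=H$. In units of $\frac1{32}$ the surpluses are $11,11,11$ and the deficits are $13,5,5,5,5$. Condition (\ref{imbH}) fails for $r=1$ and holds for $r=2$, so $\rho=2$. For two types of agent, numbering $r_1\geq r_2$, the same test gives $\rho(H)=\lceil r_1/r_2\rceil$.

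\head{Theorem 2.1.3}
For all rates and all $T\geq H$, we have $\rho(T)\leq h(T)$.

\begin{proof}
Take a scheme with $h$ halts and non-negative leads. We verify (\ref{imb}) with $r=h$, for $t$ and $j$ in the ranges above. Let $U$ be the set of objects that ever meet one of the $t$ fastest agents, and $V$ the set that ever meet one of the $j$ slowest. Then $|U|\leq(h+1)t$ and $|V|\leq(h+1)j$.

Consider any interval. Since $t$ members of $U$ are with the $t$ fastest agents, at most $ht$ of the $j$ slowest agents hold members of $U$. The rest of these $j$ agents hold members of $V\setminus U$, and their deficits total at least $B(j)-B(ht)$. At most $hj$ members of $V$ are away from the $j$ slowest agents. Those that lie outside $U$ also avoid the $t$ fastest, so the values $d_a$ of their agents total at most $A(t+hj)-A(t)$.

The combined lead of $V\setminus U$ therefore grows at rate at most
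\[
A(t+hj)-A(t)-B(j)+B(ht)
\]
throughout the scheme. As the final leads are non-negative, so is this number.
\end{proof}

\subsection{Sharing out the surplus}

We first show how to pass from a bound on the average number of partners of an agent to a bound on the maximum.

\head{Lemma 2.2.1}
Let $\kappa$ be a positive integer. Suppose that finitely many rods, listed in non-increasing order of length, are divided into pieces, and that for each $i$ the first $i$ rods have at most $\kappa i$ pieces in all. Then we can cut each piece at most once and reassemble the parts into rods of the original lengths, each having at most $9\kappa$ parts. If all pieces have integer length, so do all parts.

\begin{proof}
Call a rod \emph{heavy} if it has more than $3\kappa$ pieces, and \emph{light} otherwise. A heavy rod with $c$ pieces will need $\lceil c/(3\kappa)\rceil\leq2c/(3\kappa)$ helpers. Among the first $i$ rods at least $2i/3$ are light, and the heavy ones need at most $2i/3$ helpers. Working down the list, we may therefore give each heavy rod its own helpers, chosen from the light rods that precede it.

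Let $R_0$ be heavy, with helpers $R_1,\dots,R_r$, and write $|R|$ for length. Divide the pieces of $R_0$ into groups $\Gamma_1,\dots,\Gamma_r$ of at most $3\kappa$ pieces each. Lay out
\[
R_1,\ \Gamma_1,\ R_2,\ \Gamma_2,\ \dots,\ R_r,\ \Gamma_r
\]
end to end, and cut this line into consecutive lengths $|R_0|,|R_1|,\dots,|R_r|$. The $i$th cut lies beyond the start of $R_i$ by
\[
|\Gamma_i|+\cdots+|\Gamma_r|\leq|R_0|\leq|R_i|,
\]
so it falls within $R_i$. Thus no piece is cut twice, and each new rod lies within three consecutive members of the displayed list.
\end{proof}

\head{Definition 2.2.2}
For a positive integer $\sigma$, a \emph{$\sigma$-plan} is a bipartite graph joining fast agents to slow agents, with maximum degree at most $\sigma$ and positive edge weights $f_e$, such that $\sum_{e\ni a}f_e=|d_a|$ for every agent $a$.

\head{Proposition 2.2.3}
Let $\rho\geq1$. After lowering some surpluses to non-negative values, and setting aside the agents with $d_a=0$, there is a $54\rho$-plan. If the $d_a$ are integers, so are the weights and the lowered surpluses.

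\begin{proof}
We use the north-west corner rule for transportation problems, with a cap. Give the $j$th slow agent the segment $[B(j-1),B(j)]$ of the real line. Give the $i$th fast agent the segment $[\zeta_{i-1},\zeta_i]$, where
\[
\zeta_0=0,\qquad \zeta_i=\min\{\zeta_{i-1}+\alpha_i,\ B(\rho i)\}.
\]
This sequence is non-decreasing, and is constant once the fast agents are exhausted. By induction,
\[
\zeta_i=\min_{0\leq t\leq i}\{B(\rho t)+A(i)-A(t)\}.
\]
Put $i=(\rho+1)j$. The terms with $t\leq j$ are at least $B(j)$ by (\ref{imb}), and those with $t>j$ are at least $B(\rho t)\geq B(j)$. Hence
\begin{equation}\label{cover}
\zeta_i\leq B(\rho i)\quad\text{and}\quad B(j)\leq\zeta_{(\rho+1)j}\quad\text{for all }i,j.
\end{equation}
In particular the two families of segments cover the same interval. Their common refinement consists of pieces, each belonging to one fast and one slow agent. Give each fast agent one further \emph{spare} piece for any part of its surplus that is unused.

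Put $\kappa=\rho+2$. Counting right endpoints and using (\ref{cover}), the first $i$ fast agents have at most $i+\rho i+i=\kappa i$ pieces, and the first $j$ slow agents have at most $j+(\rho+1)j=\kappa j$.

Apply Lemma 2.2.1 to the surpluses, with each part that is not spare keeping its slow agent. Each fast agent now has at most $9\kappa$ parts, and the first $j$ slow agents have at most $2\kappa j$. Apply the lemma to the deficits, with $2\kappa$ in place of $\kappa$ and with each part keeping its fast agent. Every agent now has at most $18\kappa\leq54\rho$ parts. Discard the spare parts, and let $f_{ab}$ be the total length of the parts shared by $a$ and $b$.
\end{proof}

Any scheme for these reduced data is a scheme for the original data, in which the agents set aside keep their own objects. Those objects have non-negative leads, and restoring the surpluses can only increase the other leads.

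\section{Scheme construction}

\subsection{Exchange schemes}

Fix a $\sigma$-plan on a set of agents with all $d_a\neq0$. Each agent $a$ has a home object $O_a$. In each interval of an \emph{exchange scheme} some matching of the plan is \emph{active}: the two ends of an active edge hold each other's home objects, and all other objects are at home.

For an edge $e=ab$ put $\Delta_e=|d_a|+|d_b|$ and $\tau_e=f_e/\Delta_e$. If the scheme has length $X$ and $e$ is active for total time $y_e$, then the lead of $O_a$ is
\begin{equation}\label{lead}
\sgn(d_a)\sum_{e\ni a}(Xf_e-y_e\Delta_e).
\end{equation}
We therefore want $y_e$ to be close to $X\tau_e$.

Order the edges at each agent so that $\Delta_e$ is non-increasing. An \emph{initial segment} is a set consisting of the first so many edges at one agent. For a vector $y$ indexed by edges, write $y(I)=\sum_{e\in I}y_e$. The following rounding lemma is standard. Its use on sorted edges follows the idea of Shmoys and Tardos [8].

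\head{Lemma 3.1.1}
For every real vector $u$ on the edges there is an integer vector $y$ such that $|y(I)-u(I)|<1$ whenever $I$ is a single edge or an initial segment.

\begin{proof}
The single edges and the initial segments at fast agents form a laminar family, as do the initial segments at slow agents. The incidence matrix of a union of two laminar families is totally unimodular (Edmonds; see [9, Chapter 41]). Hence the polytope $\lfloor u(I)\rfloor\leq y(I)\leq\lceil u(I)\rceil$, which contains $u$, has an integer vertex.
\end{proof}

Let the \emph{owner} $o(e)$ of an edge be the end with the larger value of $|d|$, or the fast end in case of a tie. The edges at $a$ that $a$ does not own form an initial segment $I_a$. The proportion of time that $O_a$ should spend at home is
\[
1-\sum_{e\ni a}\tau_e=\sum_bf_{ab}\Big(\frac1{|d_a|}-\frac1{\Delta_{ab}}\Big)=\sum_b\tau_{ab}\frac{|d_b|}{|d_a|}.
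\]
This is at least $\tau(I_a)$. Moreover the numbers $\phi_b=f_{ab}/|d_a|$ sum to $1$, and $\phi_b\leq|d_b|/|d_a|$. The term for $b$ equals $\phi_b|d_b|/\Delta_{ab}$, which is at least $\phi_b^2/(1+\phi_b)\geq\phi_b^2/2$. By the Cauchy--Schwarz inequality we obtain
\begin{equation}\label{home}
1-\sum_{e\ni a}\tau_e\geq\max\Big\{\tau(I_a),\ \frac1{2\sigma}\Big\}.
\end{equation}

Rounding times and then colouring the edges of a bipartite multigraph is a familiar method in switch scheduling; see Towles and Dally [10]. Applied directly with $O(\sigma)$ colours it may waste a constant proportion of the time. We cannot afford this, since an object may be away from home for all but about $1/\sigma$ of the scheme. The first bound in (\ref{home}) allows the owners to absorb the waste.

\head{Proposition 3.1.2}
Let $L$ be a positive integer, $K=64\sigma$ and $X=K(2^L-1)$. Let $y$ be a non-negative integer vector with
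\begin{equation}\label{close}
|y(I)-X\tau(I)|\leq\frac X{16\sigma}\quad\text{for every initial segment }I.
\end{equation}
Then there is an exchange scheme of length $X$, with $KL$ intervals, in which every edge $e$ is active for exactly time $y_e$.

\begin{proof}
We use $K$ intervals of length $2^\ell$ for each $0\leq\ell<L$. It suffices to find non-negative integers $c_\ell(e)$ with
\begin{equation}\label{digits}
\sum_\ell2^\ell c_\ell(e)=y_e,\qquad\sum_{e\ni a}c_\ell(e)\leq K.
\end{equation}
For then, by K\"onig's edge-colouring theorem, the bipartite multigraph with multiplicities $c_\ell$ is a union of $K$ matchings.

Put $w_e=y_e/X$, $\lambda_a=1-\sum_{e\ni a}w_e$ and $u_a=w(I_a)$. From (\ref{home}), (\ref{close}) and $u_a+\lambda_a\leq1$ we get
\begin{equation}\label{slack}
\lambda_a\geq\frac1{4\sigma},\qquad u_a\leq\lambda_a+\frac18,\qquad u_a\leq\frac9{16}.
\end{equation}
Call $e$ \emph{thin} if $Kw_e<4$, and \emph{thick} otherwise. The values $w_e$ of the thin edges at any agent total at most $4\sigma/K=1/16$.

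For a thin edge, $y_e$ is a sum of four integers in $[0,2^L-1]$. Adding their binary digits gives $c_\ell(e)\in\{0,\dots,4\}$ satisfying the first part of (\ref{digits}). Put
\[
p_\ell(a)=\sum_{\text{thin }e\ni a}(c_\ell(e)-Kw_e).
\]
Then $|p_\ell(a)|\leq4\sigma$ and $\sum_\ell2^\ell p_\ell(a)=0$.

We next choose real digits for the thick edges to offset these errors. For each $\ell$ consider the linear system
\begin{equation}\label{system}
2\lambda_a\mu_\ell(a)+\sum_{\text{thick }e\ni a}w_e\,\mu_\ell(o(e))=p_\ell(a),
\end{equation}
with one equation and one unknown for each agent. In row $a$ the diagonal coefficient is at least $2\lambda_a+(1-\lambda_a-u_a-\frac1{16})$. The other coefficients are non-negative and total at most $u_a$. By (\ref{slack}), the diagonal coefficient exceeds that total by at least
\[
(\lambda_a-u_a)-u_a+\frac{15}{16}\geq\frac14.
\]
So the system has a unique solution, and examining a coordinate of largest modulus gives $|\mu_\ell(a)|\leq16\sigma=K/4$. The matrix does not depend on $\ell$, so $\sum_\ell2^\ell\mu_\ell=0$ by linearity.

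For thick $e$ put $\gamma_\ell(e)=w_e(K-\mu_\ell(o(e)))$. Then $\gamma_\ell(e)\geq3$ and $\sum_\ell2^\ell\gamma_\ell(e)=y_e$. By (\ref{system}) and (\ref{slack}),
\begin{equation}\label{room}
\sum_{\text{thin }e\ni a}c_\ell(e)+\sum_{\text{thick }e\ni a}\gamma_\ell(e)=K-\lambda_a(K-2\mu_\ell(a))\leq K-8.
\end{equation}

It remains to make these digits integers. On the subgraph of thick edges put $S_\ell=\sum_{i=\ell}^{L-1}2^{i-\ell}\gamma_i$ for $0\leq\ell\leq L$, and round each $S_\ell$ to $Z_\ell$ by Lemma 3.1.1. Since $S_0=y$ and $S_L=0$ are integral, $Z_0=y$ and $Z_L=0$. Define $c_\ell=Z_\ell-2Z_{\ell+1}$ on the thick edges. The sum $\sum_\ell2^\ell c_\ell$ telescopes to $y$. Also $c_\ell$ differs from $\gamma_\ell=S_\ell-2S_{\ell+1}$ by less than $3$, both on each edge and in the sum at each agent. Thus $c_\ell\geq0$, and (\ref{room}) gives the second part of (\ref{digits}).
\end{proof}

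\subsection{Schemes that come close to the deadline}

\head{Theorem 3.2.1}
For all real rates, all $T\geq H$ and all $0<\delta\leq1$,
\[
h((1+\delta)T)\leq C\rho(T)\log(2/\delta).
\]

\begin{proof}
We may assume $\rho=\rho(T)\geq1$ and pass to the $\sigma$-plan of Proposition 2.2.3, where $\sigma=54\rho$. Rates are non-negative, so each deficit is at most $1/T$. Each lowered surplus is then at most $\sigma/T$, and so $\Delta_e\leq2\sigma/T$.

Take $L=\lceil\log(2/\delta)\rceil$ and round $X\tau$ to $y$ by Lemma 3.1.1. Then $y\geq0$ and (\ref{close}) holds, so Proposition 3.1.2 gives a scheme with $64\sigma L$ intervals. At each agent the $\Delta_e$ are non-increasing and the partial sums of $X\tau_e-y_e$ have modulus less than $1$. Summation by parts in (\ref{lead}) shows that every lead is at least $-2\sigma/T$. Since $X\geq32\sigma2^L\geq64\sigma/\delta$, each object is offered work at least
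\[
\frac{X-2\sigma}T\geq\frac XT\Big(1-\frac\delta{32}\Big)\geq\frac X{(1+\delta)T}.
\]
Rescaling the scheme to length $(1+\delta)T$ completes the proof.
\end{proof}

\subsection{Meeting the deadline exactly}

Removing the last errors is an arithmetic problem. An exchange of integer duration along $e$ moves a multiple of $\Delta_e$ between two objects. Clearing all these denominators could make $\log X$ of order $n$ or more. Instead we clear only the prime powers that divide most of a chosen list of differences. Their product is small, and every other prime power can be dealt with by moving to a different pair of agents.

\head{Lemma 3.3.1}
Suppose that $N$ agents, with non-zero integers $d_a$ of modulus at most $D$, have a $\sigma$-plan. Let $Y$ be a positive integer. There are a positive integer $G$ and a vector $\xi\in\mathbb Z^N$ of sum zero, with $\|\xi\|_1\leq(NDY)^{O(1)}$, that have the following property. For every $z\in\mathbb Z^N$ of sum zero with $\|z\|_1\leq Y$, some scheme with $O(\sigma\log(NDY))$ intervals has lead vector $G(\xi+z)$.

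\begin{proof}
All degrees in the plan lie between $1$ and $\sigma$, so each side has at least $N/(\sigma+1)$ agents. Choose $k\geq N/(\sigma+1)$ disjoint \emph{pairs}, each of one fast and one slow agent; they need not be edges of the plan. Let $E_1,\dots,E_k\leq2D$ be the positive differences of $d$ within the pairs.

For each odd prime $p$, let $\nu_p$ be the largest integer such that $p^{\nu_p}$ divides more than $k/2$ of the $E_j$. Put
\[
G_0=\prod_{p\text{ odd}}p^{\nu_p},\qquad\omega=\lceil\log(2D)\rceil,\qquad G=2^\omega G_0.
\]
Since $G_0^{k/2}\leq\prod_jE_j$, we have $G_0\leq(2D)^2$. Put $Y'=Y+2^{4\omega}$, and let $m$ be least with $2^m>2GY'$.

A \emph{couple} is an ordered pair of objects, and a \emph{batch} is a set of at most $\lceil k/2\rceil$ disjoint couples. A \emph{step} of size $x$ for a batch consists of two intervals, of lengths $x$ and $(G-1)x$. Each couple is given a separate pair of agents, with its first object at the slow agent, and the other objects are assigned in any fixed way. Both intervals use this assignment, except that any couple may be \emph{switched} during the interval of length $x$. Without switches, a step adds a multiple of $G$ to every lead. A switch at pair $j$ moves an amount $xE_j$ from the lead of the second object to that of the first.

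The batch is given \emph{preparatory} steps of sizes $2^\omega,2^{\omega+1},\dots,2^{3\omega-1}$, followed by \emph{final} steps of sizes $1,2,\dots,2^{m-1}$. In the final steps the $i$th couple of the batch uses pair $i$. We claim that the pairs for the preparatory steps can be fixed so that, by the choice of switches alone, each couple can independently move any multiple $M$ of $G$ with $2^{4\omega}\leq M<2^m$.

The $i$th couple carries an odd number $g$, initially the odd part of $E_i$. Its preparatory steps are grouped into consecutive \emph{runs}. Whenever it is not in a run and $g\nmid G_0$, it chooses a prime $p$ with $p^{\nu_p+1}\mid g$. At least $\lceil k/2\rceil$ pairs $j$ satisfy $p^{\nu_p+1}\nmid E_j$, so one of them is not in use in the run of another couple. The couple takes that pair for the next $\lceil\log(g/g')\rceil$ steps, where $g'=\gcd(g,E_j)$, and replaces $g$ by $g'$. Couples starting runs at the same step choose one after another.

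Since $g/g'\geq3$, a run lasts at most $2\log(g/g')$ steps. Hence each couple completes its runs, ending with $g\mid G_0$, within the $2\omega$ steps available. At each step, couples that have finished are given left-over pairs and are not switched.

Let $g_0,g_1,\dots,g_t$ be the successive numbers carried by the $i$th couple. If its $r$th run uses pair $j$ and starts with size $2^\ell$, that run can move any of the amounts
\[
c\,2^\ell E_j,\qquad c=0,1,\dots,g_{r-1}/g_r-1.
\]
As $g_{r-1}$ is odd, $\gcd(2^\ell E_j,g_{r-1})=g_r$. These amounts therefore represent every multiple of $g_r$ modulo $g_{r-1}$. Now $g_t\mid M$, so by treating the runs in reverse order we can move a total $M'\equiv M\pmod{g_0}$. Both $M$ and $M'$ are multiples of $2^\omega$, and hence of the largest power of $2$ dividing $E_i$. Thus $E_i\mid M-M'$. Also $0\leq M'<2^{3\omega}\cdot2D\leq M$. The final steps move the remaining $M-M'$, using the binary digits of $(M-M')/E_i$. This proves the claim.

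Number the objects $O_1,\dots,O_N$. Separating odd from even $i$, divide the couples $(O_i,O_{i+1})$ into at most $2(\sigma+1)$ non-empty batches, and run the batches in succession. This takes at most $4(\sigma+1)(2\omega+m)=O(\sigma\log(NDY))$ intervals. Given $z$, let the couple $(O_i,O_{i+1})$ move
\[
G(Y'+z_1+\cdots+z_i),
\]
which lies in the permitted range. For $z=0$ all leads are multiples of $G$, and we define $G\xi$ to be the lead vector. For general $z$ the lead of $O_i$ is greater by $Gz_i$, as required. Finally, $\xi$ has sum zero because $\sum_ad_a=0$. The total length is at most $NG(2^{3\omega}+2^m)$, so $\|\xi\|_1\leq N^2D(2^{3\omega}+2^m)\leq(NDY)^{O(1)}$.
\end{proof}

We can now prove the main theorem.

\head{Theorem 3.3.2}
Let $T\geq H$ and $D\geq1$. Suppose that, measured in some common unit, the numbers $s_a-1/T$ are integers of modulus at most $D$. Then
\[
\rho(T)\leq h(T)\leq C\rho(T)\log(nD).
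\]

\begin{proof}
The lower bound is Theorem 2.1.3. For the upper bound assume $\rho\geq1$, work in the given unit, and pass to the integer plan of Proposition 2.2.3. Let it have $N\leq n$ agents.

We first make the plan connected. If it has $r\geq2$ components, choose an edge $a_ib_i$ in the $i$th, with $a_i$ fast. Lower its weight by $\frac12$ and add an edge $a_ib_{i+1}$ of weight $\frac12$, reading indices modulo $r$. In all cases we now have a connected $\sigma$-plan with $\sigma=55\rho$, whose weights are positive multiples of $\frac12$.

Apply Lemma 3.3.1 with $Y=\lceil2\sigma ND\rceil$ to obtain $G$ and $\xi$. By routing $\xi$ along a spanning tree, we find integers $\eta_e$ with
\[
\sgn(d_a)\sum_{e\ni a}\eta_e=\xi_a,\qquad|\eta_e|\leq\|\xi\|_1.
\]
Let $L$ be least such that $X=64\sigma(2^L-1)\geq16\sigma^2(\|\xi\|_1+1)$. Since $\sigma\leq55n$, we have $L=O(\log(nD))$. Each $Xf_e+\eta_e$ is a positive integer, so we may divide with remainder:
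\[
Xf_e+\eta_e=y_e\Delta_e+\theta_e,\qquad y_e\geq0,\quad0\leq\theta_e<\Delta_e\leq2D.
\]
Then $|y_e-X\tau_e|\leq\|\xi\|_1+1$, which gives (\ref{close}). By (\ref{lead}), the exchange scheme of Proposition 3.1.2 has lead vector $-(\xi+z)$, where
\[
z_a=-\sgn(d_a)\sum_{e\ni a}\theta_e.
\]
The vector $z$ is integral, has sum zero, and satisfies $\|z\|_1\leq Y$.

Stretch the exchange scheme by the factor $G$, and follow it by the scheme that Lemma 3.3.1 provides for $z$. All leads are now zero, and the number of intervals is $64\sigma L+O(\sigma\log(NDY))=O(\rho\log(nD))$.
\end{proof}

The hypothesis holds for some $D$ whenever the rates and $T$ are rational. If the rates are proportional to integers in $[0,W]$ and $T=H$, we may take $D=nW$.

\head{Corollary 3.3.3}
Given a list of $n$ rational rates and a rational deadline $T\geq H$, a scheme meeting $T$ with at most $C\log(nD)\,h(T)$ halts can be found in time polynomial in the length of the input. For rational data the scheme of Theorem 3.2.1 can also be found in polynomial time.

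\begin{proof}
The constructions use sorting, linear programming, linear equations, bipartite edge colouring and arithmetic on numbers of polynomial length. The only apparent exception is the use of primes in Lemma 3.3.1. Factor refinement [11] finds, in polynomial time, pairwise coprime odd integers greater than $1$ such that the odd part of each $E_j$ is a product of their powers. The proof of the lemma is unchanged if these integers replace the odd primes.
\end{proof}

\section{Halting numbers and their limits}

\subsection{The logarithmic factor}

One might hope to replace the products in our upper bounds by sums, or to dispense with the logarithms. Neither is possible.

\head{Theorem 4.1.1}
For all integers $r\geq4$ and $g\geq1$ there are non-negative integer rates, a bound $D$ as in Theorem 3.3.2 for $T=H$, and a number $0<\delta<1$, such that $\log(nD)$ and $\log(2/\delta)$ are both $\Theta(g\log(rg))$, and
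\[
r-1\leq\rho(H)\leq2r,\qquad h(H)\geq h((1+\delta)H)\geq rg.
\]
Thus, if $\Lambda$ denotes either logarithm and $\rho=\rho(H)$, both halting numbers are $\Omega(\rho\Lambda/\log(\rho\Lambda))$.

\begin{proof}
Put
\[
q=rg,\quad k=8rg^3,\quad n=rk,\quad Q=(qk)^{6g},\quad\delta=\frac1{nQ},\quad D=2nQ.
\]
Give $k$ agents independent rates, uniform on $\{Q+1,\dots,2Q\}$, and give the others rate zero. At $T=H$ every deficit equals the mean rate $v$, where $Q/r\leq v\leq2Q/r\leq Q/2$. Each of the $k$ surpluses lies between $v$ and $2rv$, so (\ref{imbH}) gives $\rho\leq2r$. The condition $A(k)\leq B(\rho k)$ gives $\rho\geq r-1$.

Suppose that a scheme with at most $q$ intervals meets $(1+\delta)H$. By splitting intervals we may assume that it has exactly $q$. The total work offered is $n(1+\delta)$, so each object is offered between $1$ and $1+1/Q$. In particular each interval has length at most $2/Q$.

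A \emph{slot} consists of an interval and a fast agent. Every object occupies at least one of the $qk=gn$ slots, and at least $n/2$ objects occupy at most $2g$. Each of the latter shares a fast agent with at most $2gq$ objects, itself included. We can therefore select $n/(4gq)=2q$ of them, no two of which share a fast agent. Round all interval lengths down to multiples of $Q^{-2}$. The work offered to each selected object then lies in $J=[1-4g/Q,\,1+1/Q]$.

There are at most $(3Q)^q$ choices of rounded lengths, and at most $(qk)^{2g}$ choices of slots for each selected object. Fix these choices. The work offered to a selected object is a sum $\sum_ac_as_a$ of at most $2g$ terms, with fixed $c_a\geq0$. It can lie in $J$ only if some $c_a\geq1/(8gQ)$. In that case, given the other rates, at most $41g^2$ values of $s_a$ put it in $J$. The selected objects involve disjoint sets of random rates. Hence the probability that the supposed scheme exists is at most
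\[
(3Q)^q\Big(\frac{41g^2(qk)^{2g}}Q\Big)^{2q}=\Big(\frac{5043g^4}{(qk)^{2g}}\Big)^q<1,
\]
since $qk\geq128g^4$. Some choice of rates therefore has $h((1+\delta)H)\geq q$. The last assertion follows because $r=\Theta(\rho)$ and $g\leq\Lambda$.
\end{proof}

\subsection{Hardness of approximation}

A subtler formula than $\rho$ might come closer to the halting number. However, no efficiently computable formula is likely to come within a constant factor.

\head{Theorem 4.2.1}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm approximates $h(H)$ within a constant factor for positive integer rates written in binary.

\begin{proof}
Fix an integer $c\geq1$. We use the following result of Bellare, Goldwasser, Lund and Russell [12]; see also [13]. Given a family $\mathcal S$ of sets with union $U$ and a positive integer $k$, it is NP-hard to distinguish between the cases:

(i) $U$ is a disjoint union of at most $k$ members of $\mathcal S$;

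(ii) $U$ cannot be covered by $2ck$ or fewer members of $\mathcal S$.

\noindent By taking $|U|$ disjoint copies of the instance and multiplying $k$ by $|U|$, we may assume that every member of $\mathcal S$ has at most $k$ elements.

Put $q=2ck$ and form $q^2+1$ \emph{blocks} of agents. Each block has its own independent variables $z_u$ $(u\in U)$, uniform on $\{1,\dots,Q\}$, where $Q$ is chosen below. Write $z(S)=\sum_{u\in S}z_u$. The block contains a \emph{leader} with $d=-z(U)$, an agent with $d=z_u$ for each $u\in U$, two agents with $d=z(S)$ and $d=-z(S)$ for each $S\in\mathcal S$, and $k(|\mathcal S|+1)$ agents with $d=0$. These values sum to zero, so they are the deviations from the mean of the positive rates $d+|U|Q+1$. The number $n$ of agents does not depend on $Q$.

In case (i), divide each block into teams as follows. The leader joins the agents $z(S)$ for $S$ in the partition. For each such $S$, the agent $-z(S)$ joins the agents $z_u$ with $u\in S$. For every other $S$, the agents $\pm z(S)$ form a team. Each team has sum zero, and can be filled up to size $k+1$ with zero agents. Running the cyclic scheme in all teams at once, while unused zero agents keep their objects, gives $h(H)\leq k$.

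In case (ii), suppose that there is an optimal scheme with at most $q$ intervals, and split intervals so that it has exactly $q$. Keep its assignments, and consider the non-empty polytope of length vectors $x\geq0$ with $\sum_jx_j=1$ for which all leads vanish. Take a vertex $x$. It is the unique solution of $\sum_jx_j=1$, some equations $x_j=0$, and the lead equations of at most $q$ objects. These objects meet at most $q^2$ agents, so they avoid some block. Thus $x$ is determined without reference to the variables of that block.

Choose $j$ with $x_j>0$, and let $O$ be the object held by the leader of that block in interval $j$. Since $O$ meets at most $q$ agents, (ii) implies that some variable $z_u$ of the block occurs in none of the positive values $d$ that $O$ meets. The lead of $O$ vanishes, yet as a function of $z_u$ it is affine with slope at most $-x_j<0$.

Now fix the itineraries of these at most $q+1$ objects, the equations $x_j=0$, the block and the element $u$. Conditional on all variables except $z_u$, the event just described has probability at most $1/Q$. Repeating itineraries if necessary, there are at most $P=2^qn^{q(q+1)}(q^2+1)|U|$ choices to fix. Take $Q$ to be the least power of $2$ exceeding $3P$, which has polynomially many digits. Then $h(H)\geq q>ck$ with probability at least $2/3$. An approximation within the factor $c$ would therefore distinguish (i) from (ii) in randomised polynomial time.
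\end{proof}

\subsection{Production times when halts have a cost}

Suppose, as in [1, Section 4.3], that each halt takes time $\varepsilon>0$. It may then pay to work for longer than $H$ in order to halt less often. Ignoring any fixed loading time, the least possible excess over the harmonic optimum is
\[
E=\inf_{T\geq H}\{T-H+\varepsilon h(T)\}.
\]
We compare this with the explicit quantity
\[
E_0=\min_{T\geq H}\{T-H+\varepsilon\rho(T)\}.
\]
The minimum exists because, for each $r\leq n-1$, condition (\ref{imb}) defines a closed set of deadlines. It is positive unless all rates are equal.

\head{Corollary 4.3.1}
For any real rates that are not all equal,
\[
E_0\leq E\leq CE_0\log(2+H/E_0).
\]

\begin{proof}
The first inequality follows from Theorem 2.1.3. For the second, let $T$ attain $E_0$ and put $\delta=\min\{1,E_0/H\}$. Then
\[
(1+\delta)T-H=(1+\delta)(T-H)+\delta H\leq3E_0.
\]
Since $\varepsilon\rho(T)\leq E_0$, Theorem 3.2.1 gives $\varepsilon h((1+\delta)T)=O(E_0\log(2/\delta))$, and the result follows.
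\end{proof}

\subsection{Comparison with Euclidean and greedy schemes}

For two types of agent, numbering $r_1\geq r_2$, we may take $D=n$ at $T=H$, whatever the two rates. If $r_1=k+1$ and $r_2=k\geq2$, the Euclidean scheme has $k+1$ halts [1, Corollary 3.5]. Here $\rho=2$, so Theorem 3.3.2 gives an optimal scheme with $O(\log n)$ halts.

The greedy principle of [1] is formulated for \emph{uniform} schemes, in which all objects spend the same time with any given type of agent. If the rarest type has $k$ members, every object must meet one of them, so a uniform scheme has at least $n/k-1$ halts.

\head{Example 4.4.1}
Let $T=H$, let $M=\max_a|d_a|>0$, and let $c$ be a positive integer. Suppose that at least $n/c$ agents have $d_a\geq M/c$ and at least $n/c$ have $d_a\leq-M/c$. If $c^2t\leq n$ then $A(t)\leq tM\leq B(ct)$, and otherwise $A(t)\leq B(n)=B(c^2t)$. The same holds with $A$ and $B$ interchanged, so $\rho\leq c^2$. This applies with a fixed $c$ to the rates $1,4,9,\dots,n^2$. These agents therefore have an optimal scheme with $O(\log n)$ halts, whereas every uniform scheme needs at least $n-1$.

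\vspace{.2cm}

When the number of types is unrestricted, then, no rule confined to uniform schemes, greedy or otherwise, can always come near the least halting number. Two questions remain. One is to close the gap of a factor $\log(\rho\Lambda)$ between our upper bounds and Theorem 4.1.1. The other is whether a quantity like $\rho$ governs the number of halts when the objects require different amounts of work.

\end{document}
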